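# Optimal Residual Bounds for Modified Proximal Point Algorithms under the AKTT Condition in Complete CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{T_n\}$ be nonexpansive mappings of a closed convex subset of a complete CAT(0) space. Suppose that they satisfy the AKTT condition and have a common fixed point minimizing a proper, convex, lower semi-continuous function. We construct a restarted proximal point algorithm, using two evaluations of $T_n$ at step $n$, for which $\sum_n d(x_n,T_nx_n)^{3/2}<\infty$. If the limit of the $T_n$ has no additional fixed points, the iterates converge strongly to the solution nearest to the starting point. The exponent $3/2$ is optimal, already in $\ell^2$, among deterministic methods that make boundedly many evaluations per step and do not use $T_n$ before step $n$. For such methods we also determine the best compatible bound on the proximal residuals.

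**Mathematics Subject Classification.** 47H09, 47H10, 65K10, 68Q25.

**Keywords.** Proximal point algorithm, AKTT condition, Halpern iteration, Oracle complexity, CAT(0) spaces.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space $(X,d)$. Let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$. We look for a point of the set
$$\Omega=\bigcap_{n=1}^\infty F(T_n)\cap\operatorname{argmin}_C f,$$
which is assumed to be nonempty. Here $F(T)$ is the fixed point set of $T$.

The proximal point algorithm of Martinet [14] and Rockafellar [18] iterates the resolvent $J_\lambda$ of $f$. Bačák [2] carried it over to CAT(0) spaces. Suparatulatorn et al. [22] combined it with Halpern's iteration [10] for one nonexpansive mapping. For a countable family, Phuengrattana, Onjai-uea and Cholamjiak [17] introduced the scheme
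$$
\begin{cases}
y_n=J_{\lambda_n}x_n,\\
z_n=\alpha_nu\oplus(1-\alpha_n)T_ny_n,\\
x_{n+1}=\beta_nz_n\oplus(1-\beta_n)T_nz_n.
\end{cases}\tag{1.1}
$$
Their main hypothesis is the AKTT condition of Aoyama et al. [1], which says that $n\mapsto T_n$ has finite variation on bounded sets. They also assume $F(\lim T_n)=\bigcap F(T_n)$ and conditions on the parameters, including $\alpha_n\to0$. They show that the residuals $d(x_n,T_nx_n)$ and $d(x_n,y_n)$ tend to zero, and deduce strong convergence to the point of $\Omega$ nearest to $u$.

The size of $d(x_n,T_nx_n)$ is understood in two extreme cases. For a constant family, Halpern's iteration gives $O(1/n)$ [7, 12, 19], and this is optimal [16]. For unrelated mappings with a common fixed point, the iteration $x_{n+1}=\frac12x_n\oplus\frac12T_nx_n$ gives square-summable residuals; see [8, 21] for the Euclidean theory.

For AKTT families, Cheval [6] obtained rates for the iteration of Boţ and Meier [5] in terms of a Cauchy modulus of the variation series. He also proved the rate $O(1/n)$ for certain resolvent-type families whose consecutive members differ by $O(1/n^2)$. We know of no result that improves on square summability under the AKTT condition alone. This suggests the following question.

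**Question I.** How small can the residuals be made under the AKTT condition by a method which, like (1.1), uses at step $n$ only boundedly many values of $T_1,\dots,T_n$?

The purpose of this paper is to answer Question I for deterministic methods. Let $R=d(u,\Omega)$, and let $V$ be the variation of the family, defined in (3.3). Choose $\gamma_n\in[0,1]$ with $\sum\gamma_n=\infty$ and $\Gamma=\sum\gamma_n^3<\infty$. We give an algorithm, which needs to know neither $R$ nor $V$, such that
$$\sum_{n}d(x_n,T_nx_n)^{3/2}\le MR\,(V+R\sqrt\Gamma)^{1/2},\qquad \sum_n\gamma_n\,d(x_n,J_\lambda x_n)^2\le2R^2,$$
with an absolute constant $M$. The mean of the first $N$ residuals is therefore $o(N^{-2/3})$. Strong convergence holds under the hypotheses that [17] places on $f$ and $\{T_n\}$.

Both estimates are sharp for deterministic methods of this kind in $\ell^2$. Any positive nonincreasing sequence in $\ell^{3/2}$ can be forced as a termwise lower bound for the residuals, and the factor $R\sqrt V$ is of the right order. For positive nonincreasing weights $\gamma_n\le1$, no method makes both series converge on all problems unless $\sum\gamma_n^3<\infty$. The last section shows that (1.1), with $\alpha_n\to0$, guarantees no exponent below $2$, and gives an application to linear inverse problems.

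Several ingredients come from earlier work. Restarting Halpern's iteration when the residual has dropped by a fixed factor is a known device for one mapping [9, 13]. Our choice of anchors is modelled on Haugazeau's method [11], which builds increasing lower bounds for $R$. The lower bounds use the resisting oracle of Nemirovski and Yudin [15], applied to fixed point problems in [16]. Restarts under a variation budget also lead to cube-root exponents in the different setting of [4].

## 2. Preliminaries and Useful Lemmas

We write $tx\oplus(1-t)y$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$, and $s^+=\max\{s,0\}$. The space, the set $C$ and the function $f$ are as in the introduction, and
$$J_\lambda x=\operatorname*{argmin}_{y\in C}\Big[f(y)+\frac1{2\lambda}d(y,x)^2\Big],\qquad\lambda>0 .$$
The first two lemmas are standard; see [3].

**Lemma 2.1.** *For $x,y,y',q\in X$ and $s,t\in[0,1]$:*

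(i) $d(tx\oplus(1-t)y,q)^2\le t\,d(x,q)^2+(1-t)d(y,q)^2-t(1-t)d(x,y)^2$;

(ii) $d(tx\oplus(1-t)y,\ sx\oplus(1-s)y')\le(1-t)d(y,y')+|t-s|\,d(x,y')$.

**Lemma 2.2.** *The mapping $J_\lambda$ is nonexpansive and $F(J_\lambda)=\operatorname{argmin}_Cf$. For $x\in C$ and $q\in\operatorname{argmin}_Cf$,*
$$d(J_\lambda x,q)^2+d(x,J_\lambda x)^2+2\lambda\big(f(J_\lambda x)-f(q)\big)\le d(x,q)^2 .$$

**Lemma 2.3.** *Let $T:C\to C$ be nonexpansive with $F=F(T)\cap F(J_\lambda)\ne\emptyset$, and let $u\in C$. If $\{p_j\}\subset C$ is bounded, $d(p_j,Tp_j)\to0$ and $d(p_j,J_\lambda p_j)\to0$, then $\liminf_j d(u,p_j)\ge d(u,F)$.*

*Proof.* We have $d(p_j,TJ_\lambda p_j)\to0$, and $F(T\circ J_\lambda)=F$ by [22] (see [17, Proposition 2.3]). Saejung's lemma [20] (see [17, Lemma 2.5]) states that, along any bounded approximate fixed point sequence of a nonexpansive self-mapping of $C$, every Banach limit of $d(u,\cdot)^2$ is at least the squared distance from $u$ to the fixed point set. Apply it to a subsequence realizing the lower limit. □

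The family $\{T_n\}$ satisfies the *AKTT condition* if $\sum_n\sup_{x\in D}d(T_{n+1}x,T_nx)<\infty$ for every bounded $D\subset C$. Then $T_n$ converges uniformly on bounded sets to a nonexpansive mapping $T$.

Our main tool is an estimate for Halpern's iteration with varying mappings. Given $a\in C$ and nonexpansive $S_0,S_1,\ldots:C\to C$, put $\alpha_i=3/(i+4)$, $w_0=a$, $P_0=\sigma_0=0$, and
$$
\begin{cases}
w_{i+1}=\alpha_ia\oplus(1-\alpha_i)S_iw_i,\\
P_{i+1}=(1-\alpha_i)\big(P_i+\alpha_i\,d(a,S_iw_i)^2\big),\\
\sigma_{i+1}=\sigma_i+\big(d(S_{i+1}w_{i+1},S_iw_i)-d(w_{i+1},w_i)\big)^+ .
\end{cases}\tag{2.1}
$$
We shall see that $P_i$ measures progress towards common fixed points. The number $\sigma_i$ records the observed change of the mappings.

**Lemma 2.4.** *Let $K=333$. For $k\ge1$ and $i\in\{k-1,k\}$,*
$$d(w_i,S_iw_i)\le\frac{K\sqrt{P_k}}{k}+3\sigma_i .$$

*Proof.* Put $D_i=d(a,S_iw_i)$, $s_i=d(w_{i+1},w_i)$ and $b_i=(i+1)(i+2)(i+3)$. Then $(1-\alpha_i)b_{i+1}=b_i$ and $\alpha_ib_i\ge3(i+1)^2$. Hence $b_{i+1}P_{i+1}\ge b_iP_i+3(i+1)^2D_i^2$, and
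$$W:=\sum_{i<k}(i+1)^2D_i^2\le\tfrac13b_kP_k\le8k^3P_k .$$
Thus $A:=(W/k^3)^{1/2}\le3\sqrt{P_k}$.

By Lemma 2.1(ii), for $i\ge1$,
$$s_i\le(1-\alpha_i)(s_{i-1}+\sigma_i-\sigma_{i-1})+(\alpha_{i-1}-\alpha_i)D_{i-1}.$$
We have $b_{i+1}(\alpha_{i-1}-\alpha_i)=3(i+2)\le9i$ and $b_1s_0=6D_0$. Multiplying by $b_{i+1}$ and summing gives
$$b_{i+1}s_i\le15\sum_{l\le i}(l+1)D_l+b_i\sigma_i .$$
By the Cauchy–Schwarz inequality,
$$s_i\le15\sqrt W\,(i+1)^{-5/2}+\sigma_{k-1}\qquad(i<k).\tag{2.2}$$

At least $k/2$ indices $i$ satisfy $k/2<i+1\le k$. One of them therefore has $D_i\le\sqrt8\,A$. For this index, (2.2) gives
$$d(a,w_k)\le D_i+\sum_{i<l<k}s_l\le\sqrt8A+10\sqrt W(i+1)^{-3/2}+\tfrac k2\sigma_{k-1}\le32A+\tfrac k2\sigma_{k-1}.$$
Since $d(w_k,S_{k-1}w_{k-1})=\frac3k\,d(a,w_k)$, we obtain
$$s_{k-1}+d(w_k,S_{k-1}w_{k-1})\le\frac{111A}k+\frac52\sigma_{k-1}\le\frac{K\sqrt{P_k}}k+3\sigma_{k-1}.$$
The left side bounds $d(w_{k-1},S_{k-1}w_{k-1})$. After adding $\sigma_k-\sigma_{k-1}$, it bounds $d(w_k,S_kw_k)$. □

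We next describe the methods to which the lower bounds apply. A *causal method with $m$ evaluations per step* is a deterministic rule that is given $u$ and complete knowledge of $f$. At step $n$ it asks for at most $m$ values $T_iq$ with $i\le n$, choosing each pair $(i,q)$ from the earlier answers. It then outputs a point $x_n$. Its memory and its other computations are unrestricted. The scheme (1.1) is causal with $m=2$.

Put $h=m+1$. Write the real Hilbert space $H=\ell^2$ as an orthogonal sum $\bigoplus_{s\ge0}H_s$ of infinite-dimensional subspaces.

**Lemma 2.5.** *Let $E$ be a separable real Hilbert space, and let $E_0\subset E_1\subset\cdots$ be closed subspaces with dense union. Let $S_n:E\to E$ be nonexpansive mappings such that*
$$S_i(E_{s-1})\subset E_s\quad\text{whenever } i\le\lceil s/h\rceil .$$
*Fix a linear isometry $Q_0:E_0\to H_0$ and a causal method on $H$, together with its input $(u,f)$. Then $Q_0$ extends to a linear isometry $Q:E\to H$ such that, for the nonexpansive mappings*
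$$T_n=QS_nQ^*+(I-QQ^*),$$
*the outputs satisfy $Q^*x_n\in E_{hn-1}$ for all $n$.*

*Proof.* We may assume that each step makes exactly $m$ queries. List the query points and outputs in order as $q_1,q_2,\dots$, so that $x_n=q_{hn}$.

Suppose that $Q$ has been defined on $E_{s-1}$, with range in $H_0\oplus\dots\oplus H_{s-1}$, when $q_s$ is announced. Choose $\xi_s\in E_{s-1}$ such that $Q\xi_s$ is the projection of $q_s$ onto $QE_{s-1}$. Extend $Q$ by mapping $E_s\ominus E_{s-1}$ isometrically into the infinite-dimensional space $H_s\cap\{q_1,\dots,q_s\}^\perp$. If $q_s$ is a query to $T_i$, answer $q_s+Q(S_i\xi_s-\xi_s)$. This is defined because $S_i\xi_s\in E_s$.

The resulting isometry satisfies $Q(E\ominus E_{s-1})\perp q_s$. Hence $Q^*q_s=\xi_s$, and every answer equals the corresponding value $T_iq_s$. □

The mapping $T_n$ is a copy of $S_n$ on $QE$ and is the identity on $(QE)^\perp$. In particular, $\|x-T_nx\|=\|Q^*x-S_nQ^*x\|$.

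## 3. Main Results

Fix $u\in C$, $\lambda>0$ and a sequence $\{\gamma_n\}\subset[0,1]$ with $\sum\gamma_n=\infty$. The steps $n=1,2,\dots$ of our algorithm are grouped into rounds.

**Algorithm A.** Put $p_1=u$, $c_1=0$ and $n_1=1$. Round $j$ begins by computing an anchor:
$$
\begin{cases}
y_j=J_\lambda p_j,\qquad c_j'=c_j+d(p_j,y_j)^2,\\
\theta_j=\frac12\big(1-c_j'/d(u,y_j)^2\big)^+\quad(\theta_j=0\text{ if }y_j=u),\\
a_j=\theta_ju\oplus(1-\theta_j)y_j,\qquad c_j''=c_j'+d(y_j,a_j)^2 .
\end{cases}\tag{3.1}
$$
It then runs (2.1) with $a=a_j$ and $S_i=T_{n_j+i}$. At step $n=n_j+k$, evaluate $T_nw_k$ and $T_np_j$, put $\mu_k=\max_{0\le i\le k}d(p_j,S_ip_j)$, and check the conditions

(R1) $d(w_k,T_nw_k)\le\frac12\mu_k+3\sigma_k$;

(R2) $\gamma_{n_j}+\dots+\gamma_n\ge1$.

If neither holds, output $x_n=p_j$ and continue the round. Otherwise end the round by setting
$$
\begin{cases}
x_n=p_{j+1}=\frac12w_k\oplus\frac12T_nw_k,\qquad\delta_j=d(w_k,T_nw_k),\\
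c_{j+1}=c_j''+P_k+\frac14\delta_j^2,\qquad n_{j+1}=n+1 .
\end{cases}\tag{3.2}
$$

Every round is finite by (R2). Each step uses two values of $T_n$ and at most one value of $J_\lambda$.

Let $x^*$ be the point of the closed convex set $\Omega$ nearest to $u$. Put $R=d(u,x^*)$ and $B=\{x\in C:d(x,x^*)\le R\}$, and define
$$v_1=d(u,T_1u),\qquad v_n=\sup_{x\in B}d(T_nx,T_{n-1}x)\ \ (n\ge2),\qquad V=\sum_{n=1}^\infty v_n .\tag{3.3}$$
The AKTT condition implies $V<\infty$. We write $\Gamma=\sum\gamma_n^3$ and $r_n=d(x_n,T_nx_n)$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, let $f:C\to(-\infty,\infty]$ be proper, convex and lower semi-continuous, and let $T_n:C\to C$ be nonexpansive mappings with $\Omega\ne\emptyset$. Let $\{x_n\}$ be generated by Algorithm A. Then the following hold, with an absolute constant $M$.*

(i) $\sum_nr_n^2\le MR^2$ *and* $\sum_n\gamma_n\,d(x_n,J_\lambda x_n)^2\le2R^2$.

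(ii) *If $V$ and $\Gamma$ are finite, then* $\sum_nr_n^{3/2}\le MR\,(V+R\sqrt\Gamma)^{1/2}$.

(iii) *If $\{T_n\}$ satisfies the AKTT condition and its limit $T$ satisfies $F(T)=\bigcap_nF(T_n)$, then $x_n\to x^*$.*

*Proof.* We first show that the numbers $c_j$ are bounded by $R^2$. Call a pair $(x,c)\in C\times[0,\infty)$ *admissible* if $d(x,x^*)^2\le R^2-c$. In that case $x\in B$ and $c\le R^2$.

The pair $(u,0)$ is admissible. If $(x,c)$ is admissible, then so is $(T_nx,c)$, and so is $(J_\lambda x,\,c+d(x,J_\lambda x)^2)$ by Lemma 2.2. If $(x,c)$ and $(x',c')$ are admissible, then Lemma 2.1(i) shows that so is
$$\big(tx\oplus(1-t)x',\ \ tc+(1-t)c'+t(1-t)d(x,x')^2\big).\tag{3.4}$$

Suppose that $(p_j,c_j)$ is admissible. Then so is $(y_j,c_j')$. Put $\Delta=d(u,y_j)$. If $\theta_j>0$, then $c_j'=(1-2\theta_j)\Delta^2$, and therefore
$$(1-\theta_j)c_j'+\theta_j(1-\theta_j)\Delta^2=(1-\theta_j)^2\Delta^2=c_j''=d(u,a_j)^2 .$$
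If $\theta_j=0$, then $a_j=y_j$ and $d(u,a_j)^2\le c_j'=c_j''$. In both cases $(a_j,c_j'')$ is admissible, by (3.4) in the first case, and
$$d(a_j,x^*)^2\le R^2-d(u,a_j)^2 .\tag{3.5}$$
By (3.4) and induction on $k$, each pair $(w_k,c_j''+P_k)$ is admissible. One more application of (3.4) shows that $(p_{j+1},c_{j+1})$ is admissible. Thus all the points constructed lie in $B$.

Let $k_j$ be the last value of $k$ in round $j$. Let $I_j$ be the set of steps of that round and $t_j=k_j+1$ their number. The increments
$$g_j:=c_{j+1}-c_j=d(p_j,y_j)^2+d(y_j,a_j)^2+P_{k_j}+\tfrac14\delta_j^2\tag{3.6}$$
satisfy $\sum_jg_j\le R^2$.

We now estimate the residuals in round $j$. At its last step $n$, with $w=w_{k_j}$,
$$r_n\le d(x_n,T_nw)+d(w,x_n)=\delta_j\le2\sqrt{g_j}.\tag{3.7}$$
If $k_j\ge1$, then (R1) failed at $k=k_j-1$. By Lemma 2.4,
$$\tfrac12\mu_{k_j-1}+3\sigma_{k_j-1}<\frac{K\sqrt{P_{k_j}}}{k_j}+3\sigma_{k_j-1},$$
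and so
$$k_j\,\mu_{k_j-1}\le2K\sqrt{g_j}.\tag{3.8}$$
At each of the first $k_j$ steps of the round, $r_n\le\mu_{k_j-1}$. Hence, in all cases,
$$\sum_{n\in I_j}r_n\le(2K+2)\sqrt{g_j}.\tag{3.9}$$
We also have
$$\delta_j\le\frac{2K\sqrt{g_j}}{t_j}+3\sigma_{k_j}.\tag{3.10}$$
This follows from Lemma 2.4 if $k_j\ge1$, and from (3.7) if $k_j=0$.

(i) Squaring (3.9) and summing over $j$ gives the first estimate. The point $p_j$ is output at the steps $n\ge1$ with $n_j-1\le n\le n_{j+1}-2$. Since (R2) fails before the last step of a round, the sum of $\gamma_n$ over these steps is at most $2$. Thus
$$\sum_n\gamma_nd(x_n,J_\lambda x_n)^2\le2\sum_jd(p_j,y_j)^2\le2R^2 .$$

(ii) Put $V_j=\sum_{n\in I_j}v_n$, $\Gamma_j=\sum_{n\in I_j}\gamma_n^3$ and $\delta_0=0$. Throughout round $j$,
$$\sigma_k\le V_j,\qquad\mu_k\le\delta_{j-1}+V_j .\tag{3.11}$$
The first inequality holds because $d(S_{i+1}w_{i+1},S_iw_i)\le d(w_{i+1},w_i)+d(S_{i+1}w_i,S_iw_i)$. The second follows from (3.7) for the previous round, or from the definition of $v_1$ if $j=1$.

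If (R1) holds at the end of the round, then $\delta_j\le\frac12\delta_{j-1}+4V_j$. If (R2) holds, then Hölder's inequality gives $1\le t_j^2\Gamma_j$, and (3.10) yields $\delta_j\le2K\sqrt{g_j\Gamma_j}+3V_j$. In either case,
$$\delta_j\le\tfrac12\delta_{j-1}+4V_j+2K\sqrt{g_j\Gamma_j}.$$
Summing over $j\le J$, using the Cauchy–Schwarz inequality and letting $J\to\infty$, we get
$$\sum_j\delta_j\le8V+4KR\sqrt\Gamma .$$
By (3.7) and (3.11), $r_n\le\delta_{j-1}+V_j+\delta_j$ for $n\in I_j$. Together with (3.9), this gives
$$\sum_nr_n^{3/2}\le(2K+2)\sum_j\sqrt{g_j}\,(\delta_{j-1}+V_j+\delta_j)^{1/2}\le(2K+2)R\,\big(17V+8KR\sqrt\Gamma\big)^{1/2}.$$

(iii) Since $g_j\to0$, (3.6) gives $d(p_j,J_\lambda p_j)\to0$ and $d(p_j,a_j)\to0$. By (3.7) and the uniform convergence of $T_n$ on $B$, also $d(p_j,Tp_j)\to0$. Lemma 2.3 now gives
$$\liminf_j d(u,a_j)=\liminf_jd(u,p_j)\ge R .$$
By (3.5), $a_j\to x^*$, and hence $p_j\to x^*$. As $x_n\in\{p_j,p_{j+1}\}$ for $n\in I_j$, the proof is complete. □

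The same algorithm retains the optimal rate for a single mapping.

**Corollary 3.2.** *In Theorem 3.1, take $\gamma_n=1/n$.*

(i) *If $\{T_n\}$ satisfies the AKTT condition, then $\frac1N\sum_{n\le N}r_n=o(N^{-2/3})$.*

(ii) *If $T_n=T$ for all $n$, then $r_n\le(6K+2)R/n$ for all $n$.*

*Proof.* (i) For fixed $L$, Hölder's inequality gives $\sum_{L<n\le N}r_n\le N^{1/3}(\sum_{n>L}r_n^{3/2})^{2/3}$. The last factor tends to zero as $L\to\infty$.

(ii) Here $\sigma_k=0$, and in round $j$ we have $\mu_k=\rho_j:=d(p_j,Tp_j)\le2R$. By (3.8), $t_j\rho_j\le(2K+2)R$.

If (R1) ends the round, then $\rho_{j+1}\le\rho_j/2$, so $n_{j+1}\rho_{j+1}\le\frac12n_j\rho_j+(K+1)R$. If (R2) ends it, then $t_j\ge n_j$, so $n_{j+1}\le2t_j$ and (3.10) gives $n_{j+1}\rho_{j+1}\le4KR$. By induction, $n_j\rho_j\le4KR$ for all $j$. Finally, $p_j$ is output only at steps $n\le n_j+t_j$. □

We turn to optimality in $H=\ell^2$. The first result needs no objective function.

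**Theorem 3.3.** *Let $m\ge1$, $c=(10m+10)^{-2}$ and $R,V>0$. Let $\{\rho_n\}$ be a positive nonincreasing sequence such that*
$$\sum_n\rho_n^{3/2}\le cR\sqrt V,\qquad\rho_1\le c\min\{V,R^2/V\}.$$
*Take $u=0$ and $f=0$. For every causal method with $m$ evaluations per step, there are nonexpansive mappings $T_n:H\to H$ with the following properties:*

(i) $\|T_1u-u\|+\sum_n\sup_{x\in H}\|T_{n+1}x-T_nx\|\le V$;

(ii) $F(\lim T_n)=\bigcap_nF(T_n)$, *and this set contains a point of norm at most $R$;*

(iii) $\|x_n-T_nx_n\|\ge\rho_n$ *for every $n$.*

*Proof.* We begin by dividing the steps into intervals. Put $\kappa=R/(10h\sqrt V)$, so that $\rho_1\le\kappa^2$. Let $n_1=1$ and define
$$\varepsilon_j=\rho_{n_j},\qquad\ell_j=\lceil\kappa\varepsilon_j^{-1/2}\rceil\le2\kappa\varepsilon_j^{-1/2},\qquad n_{j+1}=n_j+\ell_j .$$
The sum $\Sigma_j=\sum_{n_j\le n<n_{j+1}}\rho_n^{3/2}$ is at least $\kappa\varepsilon_j^{-1/2}\varepsilon_{j+1}^{3/2}$. Hence
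$$\varepsilon_{j+1}\le(\Sigma_j/\kappa)^{2/3}\varepsilon_j^{1/3}\le\frac{2\Sigma_j}{3\kappa}+\frac{\varepsilon_j}3 .$$
Summing, we obtain
$$\sum_j\varepsilon_j\le\frac32\rho_1+\frac1\kappa\sum_n\rho_n^{3/2}\le\frac V2 .\tag{3.12}$$

Next we attach a mapping to each interval. Let $k=k_j=h\ell_j$ and $G_j=\mathbb R^{2k}$. Let $U_j$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $G_j$, and put $g=k^{-1/2}(e_1+\dots+e_k)$. Define
$$\varphi(t)=\min\{2\varepsilon_j,(5k\varepsilon_j-t)^+\},\qquad A_j\xi=U_j\big(\xi+\varphi(\langle\xi,g\rangle)g\big).$$
The function $t\mapsto t+\varphi(t)$ is nondecreasing and $1$-Lipschitz, so $A_j$ is nonexpansive. Also $\|A_j\xi-U_j\xi\|\le2\varepsilon_j$ for all $\xi$.

Write $\delta=\|\xi-A_j\xi\|$. Pairing $\xi-A_j\xi$ with a unit vector having equal coordinates gives
$$\varphi(\langle\xi,g\rangle)\le\sqrt2\,\delta,\qquad\text{and hence}\qquad\|\xi-U_j\xi\|\le3\delta .\tag{3.13}$$
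It follows that $F(A_j)$ consists of the vectors with equal coordinates and $\langle\xi,g\rangle\ge5k\varepsilon_j$. In particular $F(A_j)\subset F(U_j)$, and $F(A_j)$ contains a vector of norm $5\sqrt2\,k\varepsilon_j$.

We claim that
$$\xi_{2k}=0\quad\Longrightarrow\quad\|\xi-A_j\xi\|\ge\varepsilon_j .\tag{3.14}$$
Indeed, if $\xi_{2k}=0$, then $\xi_i$ is the sum of the first $i$ coordinates of $\xi-U_j\xi$. Thus $|\xi_i|\le3\sqrt k\,\delta$ for $i\le k$, and $\langle\xi,g\rangle\le3k\delta$. If $\delta<\varepsilon_j$, this forces $\varphi(\langle\xi,g\rangle)=2\varepsilon_j$, contrary to (3.13).

Now let $E=\bigoplus_jG_j$. Let $S_n$ act on $G_j$ as $A_j$ if $n\ge n_j$, and as $U_j$ otherwise. By (3.12),
$$\|S_10\|+\sum_n\sup_\xi\|S_{n+1}\xi-S_n\xi\|\le2\sum_j\varepsilon_j\le V .$$
The limit $S=\bigoplus_jA_j$ satisfies $F(S)=\bigcap F(S_n)$, because $F(A_j)\subset F(U_j)$. It has a fixed point of squared norm
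$$50\sum_jk_j^2\varepsilon_j^2\le200h^2\kappa^2\sum_j\varepsilon_j\le R^2 .$$

Put $E_0=\{0\}$. Each $s\ge1$ can be written uniquely as $s=h(n_j-1)+i$ with $1\le i\le k_j$. Set
$$E_s=G_1\oplus\dots\oplus G_{j-1}\oplus\operatorname{span}\{e_1,\dots,e_{k_j+i}\},$$
where the span is taken in $G_j$. If $l\le\lceil s/h\rceil$, then $l<n_{j+1}$, so $S_l$ acts linearly on the blocks after $G_j$. On $G_j$, it maps $\operatorname{span}\{e_1,\dots,e_{k_j+i-1}\}$ into $\operatorname{span}\{e_1,\dots,e_{k_j+i}\}$. Hence $S_l(E_{s-1})\subset E_s$.

Lemma 2.5 now provides mappings $T_n$ satisfying (i) and (ii). If $n_j\le n<n_{j+1}$, then $Q^*x_n\in E_{hn-1}$, so its component in $G_j$ has last coordinate zero. By (3.14), $\|x_n-T_nx_n\|\ge\varepsilon_j\ge\rho_n$. □

The second result shows that the condition $\Gamma<\infty$ comes from the problem itself, even for a constant family.

**Theorem 3.4.** *Let $\{\gamma_n\}\subset(0,1]$ be nonincreasing with $\sum\gamma_n^3=\infty$. There is a closed subspace $Y\subset H$ with the following property. Take $u=0$ and let $f$ be the indicator function of $Y$. For every causal method with $m$ evaluations per step, there is an affine nonexpansive $T:H\to H$ with $F(T)\cap Y\neq\emptyset$ such that, for the family $T_n=T$,*
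$$\sum_n\big(\|x_n-Tx_n\|^{3/2}+\gamma_n\|x_n-J_\lambda x_n\|^2\big)=\infty .$$

*Proof.* For $i\ge0$, put $b_i=\gamma_{2^{i+1}}$ and $d_i=2^ib_i^3$. By Cauchy condensation, $\sum d_i=\infty$. Let $\theta_i=(1+d_0+\dots+d_i)^{-1/2}$. The Abel–Dini theorem gives
$$\sum_id_i\theta_i^2=\infty,\qquad\sum_id_i\theta_i^{7/3}<\infty .\tag{3.15}$$

Fix $i$ and put
$$k=h2^{i+1},\qquad\tau=\Big(1-\frac1{2k}\Big)^{1/2},\qquad\nu=b_i\theta_i^{1/3},\qquad\eta=b_i\theta_i,\qquad\omega=(2k\nu)^{-1/2}.$$
Then $\nu\le1$, $\tau^2+\nu\omega^2=1$ and $\tau^{2k}\ge\frac12$.

Let $L$ be the right shift of $\ell^2$, and let $\xi^*=a(1,\tau,\tau^2,\dots)$ with $a>0$. Let $g$ be the unit vector obtained from $\xi^*$ by setting its first $k$ coordinates to zero and normalizing. Then $\langle\xi^*,g\rangle=\tau^k\|\xi^*\|$. Choose $a$ so that $\omega\langle\xi^*,g\rangle=\eta$. This gives
$$\|\xi^*\|^2\le4k\nu\eta^2=8h\,d_i\theta_i^{7/3}.\tag{3.16}$$
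On $\ell^2\times\mathbb R$ define
$$A_i(\xi,\zeta)=\big(\tau L\xi+ae_1,\ (1-\nu)\zeta+\nu\omega\langle\xi^*-\xi,g\rangle\big).$$
This affine mapping fixes $(\xi^*,0)$. It is nonexpansive, because
$$\tau^2\|\xi\|^2+\big((1-\nu)\zeta-\nu\omega\langle\xi,g\rangle\big)^2\le(\tau^2+\nu\omega^2)\|\xi\|^2+(1-\nu)\zeta^2 .$$
If $\xi$ is supported on the first $k$ coordinates, then the real component of $(\xi,\zeta)-A_i(\xi,\zeta)$ equals $\nu(\zeta-\eta)$.

Let $E=\bigoplus_i(\ell^2\times\mathbb R)$ and $S=\bigoplus_iA_i$. By (3.15) and (3.16), $S$ is an affine nonexpansive self-mapping of $E$, and it has a fixed point whose real components all vanish. Let $E_s$ consist of the vectors whose $\ell^2$-components are all supported on the first $s$ coordinates. Then $S(E_{s-1})\subset E_s$, and $E_0$ is the space of real components.

Fix an isometry $Q_0$ of $E_0$ onto $H_0$, and let $Y=H_0^\perp$. Lemma 2.5 provides $T$, and $F(T)\cap Y\ne\emptyset$. The resolvent $J_\lambda$ is the projection onto $Y$.

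Let $2^i\le n<2^{i+1}$, and let $(\xi,\zeta)$ be the $i$th component of $Q^*x_n$. Since $hn-1<k$, the vector $\xi$ is supported on the first $k$ coordinates. Therefore
$$\|x_n-J_\lambda x_n\|\ge|\zeta|,\qquad\|x_n-Tx_n\|\ge\nu|\zeta-\eta| .$$
One of $|\zeta|$ and $|\zeta-\eta|$ is at least $\eta/2$. Moreover, $\gamma_n\ge b_i$ and $b_i\eta^2=(\nu\eta)^{3/2}=b_i^3\theta_i^2$. So the $n$th term of the series is at least $b_i^3\theta_i^2/4$. These $2^i$ terms contribute at least $d_i\theta_i^2/4$, and (3.15) completes the proof. □

**Remark 3.5.**

(i) Theorem 3.1(iii) gives the same limit as [17, Theorem 3.1], under the same hypotheses on $f$ and $\{T_n\}$ and with the same number of evaluations of $T_n$ per step. The residual bounds are the additional conclusion.

(ii) Every positive nonincreasing sequence in $\ell^{3/2}$ satisfies the hypotheses of Theorem 3.3 for suitable $V$ and $R$. The choice $\rho_n=n^{-2/3}/\log(n+1)$ shows that no causal method guarantees $\sum r_n^p<\infty$ for any $p<3/2$.

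(iii) Given bounds $R$ and $V$, choose $\{\gamma_n\}$ with $\Gamma\le(V/R)^2$ in Theorem 3.1. In Theorem 3.3, choose $\{\rho_n\}$ with small first term and $\sum\rho_n^{3/2}=cR\sqrt V$. For fixed $m\ge2$, the minimax value of $\sum r_n^{3/2}$ is thus of order $R\sqrt V$.

(iv) For nonincreasing $\{\gamma_n\}\subset(0,1]$, some causal method makes both $\sum r_n^{3/2}$ and $\sum\gamma_nd(x_n,J_\lambda x_n)^2$ finite on every AKTT problem with $\Omega\neq\emptyset$ if and only if $\sum\gamma_n^3<\infty$. For sufficiency, run Algorithm A with the weights $\max\{\gamma_n,1/n\}$. Lemma 2.2 converts proximal residuals into function values:
$$f(J_\lambda x_n)-\min f\le R\,d(x_n,J_\lambda x_n)/\lambda .$$

(v) The lower bounds use infinite dimension. They do not cover randomized methods or methods that evaluate $T_n$ before step $n$. For a nonconstant family, our upper bounds concern sums of residuals, and no last-iterate rate is claimed. The constants have not been optimized.

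## 4. Applications and Examples

We first show that tuning the parameters of (1.1) cannot produce the bound of Theorem 3.1(ii).

**Example 4.1.** Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ be arbitrary with $\alpha_n\to0$. Regard complex $\ell^2$ as a real Hilbert space, and take $f=0$ and $x_1=u=(1/i)_{i\ge1}$.

Put $\theta_i=2^{-i}$ and $\omega_i=\exp(\sqrt{-1}\,\theta_i)$. Choose $N_1<N_2<\cdots$ such that $\alpha_n\le\theta_i^2/8$ for $n\ge N_i$. Let $T_n$ multiply the $i$th coordinate by $\omega_i$ if $n\ge N_i$, and by $1$ otherwise. These linear isometries satisfy
$$\sum_n\|T_{n+1}-T_n\|\le\sum_i\theta_i,\qquad F(\lim T_n)=\bigcap_n F(T_n)=\{0\}.$$

Let $\xi_n$ be the $i$th coordinate of the iterate $x_n$ of (1.1). Then $|\xi_n|\le1/i$ for all $n$, and $\xi_{N_i}=1/i$. For $n\ge N_i$,
$$\xi_{n+1}=\big(\beta_n+(1-\beta_n)\omega_i\big)\big(\alpha_n/i+(1-\alpha_n)\omega_i\xi_n\big).$$
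The first factor has modulus at least $1-\theta_i^2/4$. Hence
$$|\xi_{n+1}|\ge|\xi_n|-\frac{2\alpha_n+\theta_i^2/4}{i}\ge|\xi_n|-\frac{\theta_i^2}{2i}.$$
So $|\xi_n|\ge1/(2i)$ for $N_i\le n<N_i+4^i$. At these steps $\|x_n-T_nx_n\|\ge|1-\omega_i||\xi_n|\ge2^{-i}/(4i)$. For every $i$ and $p>0$ we obtain
$$\sum_n\|x_n-T_nx_n\|^p\ge2^{(2-p)i}(4i)^{-p}.$$
The series therefore diverges for every $0<p<2$.

### 4.1. Linear Inverse Problems

Theorem 3.1 applies to a sequence of linear systems whose operators change while the computation runs. The operators need not be symmetric or have closed range.

**Theorem 4.2.** *Let $A_n$ be bounded linear operators on a real Hilbert space such that*
$$\|I-A_n\|\le1,\qquad\Lambda=\sum_n\|A_{n+1}-A_n\|<\infty .$$
*Suppose that the equations $A_nx=b_n$ have a common solution that minimizes a proper, convex, lower semi-continuous function $f$ on the whole space. Let $x^*$ be the solution of this kind nearest to $u$. Apply Algorithm A to $T_nx=x-A_nx+b_n$, with $\Gamma<\infty$. Then*
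$$\sum_n\|A_nx_n-b_n\|^{3/2}\le M\|u-x^*\|^{3/2}\big(2+\Lambda+\sqrt\Gamma\big)^{1/2}.$$
*If also $\ker(\lim A_n)=\bigcap_n\ker A_n$, then $x_n\to x^*$ strongly.*

*Proof.* We have $T_nx=x^*+(I-A_n)(x-x^*)$. So the $T_n$ are nonexpansive and satisfy the AKTT condition, with $V\le(2+\Lambda)\|u-x^*\|$. Moreover, $F(T_n)=x^*+\ker A_n$ and $F(\lim T_n)=x^*+\ker(\lim A_n)$. Apply Theorem 3.1. □
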